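\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\Es}{\mathbb{E}_*}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\soft}{\mathrm{soft}}
\newcommand{\cv}{\mathrm{cv}}

\title{Order and Rank Conditions for Inference\\ with Many Endogenous Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear model with $p$ endogenous variables and $s$ nonzero coefficients can be estimated with far fewer than $p$ instruments. We determine how many instruments are needed for honest confidence intervals of length $O(n^{-1/2})$. The classical order condition $K\ge p$ is replaced by $1/K\le 1/p+1/s^2$, up to logarithms in the last term. Necessity holds for every first stage and every procedure: if $K=o(s^2)$, fewer than $2K$ coefficients have such intervals, however large the sample.

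Conversely, a rank condition on sets of $m\gg s^2\log p$ regressors gives asymptotically normal estimators of all coefficients, even when no orthogonal instrument exists, and this order of $m$ cannot be lowered. For a typical first stage and $s=p^{o(1)}$ we find the exact efficiency bound. It is that of a normal location problem with an unknown bias of at most $s\log p/\sqrt K$ standard errors.
\end{abstract}

\section{Introduction}

This paper concerns confidence intervals for the coefficients of the linear model
\[
y_i=x_i'\beta_0+\xi_i,\qquad \E[z_i\xi_i]=0 .
\]
All $p$ regressors may be endogenous, $z_i$ holds $K$ instruments, and $\beta_0$ has at most $s$ nonzero entries. In such models instruments are usually the scarce resource. A demand equation may contain hundreds of prices when only a few dozen cost shifters are credible.

Belloni, Hansen and Newey \cite{BHN} construct intervals of length $O(n^{-1/2})$ that are honest, meaning valid uniformly over sparse $\beta_0$. They assume that $K\ge p$ and that each coefficient of interest has a sparse instrument orthogonal to all other regressors. Sparsity makes $K\ge p$ unnecessary for two weaker goals. Identification is possible with $2s$ instruments, and estimation at the usual sparse rate with about $s\log p$ \cite{CT,GRT}. With $K<p$, however, a generic first stage has no orthogonal instrument at all. We ask what the order and rank conditions for honest inference are, and give three results.

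The first is an order condition. Up to logarithms in the last term, root-$n$ inference on all coefficients is possible for some first stage if and only if
\begin{equation}\label{order}
\frac1K\le\frac1p+\frac1{s^2}.
\end{equation}
For $K\le p/2$ the necessary condition is $K\gtrsim s^2$, with no logarithmic loss. It holds for every sub-Gaussian distribution of regressors and instruments, even one that the researcher knows or has designed.

The second is a rank condition. If every $m$ regressors are jointly instrumented and $m\gg s^2\log p$, then every coefficient has a root-$n$ asymptotically normal estimator computed by convex programs. The condition is a version of the sparse singular value condition that \cite{BHN} introduced for estimation. At this depth it replaces both $K\ge p$ and the orthogonal instruments.

The third describes the transition exactly. Draw the first stage at random, hold it fixed, and let $s\log p/\sqrt K\to\theta$ with $s\to\infty$ and $s=p^{o(1)}$. The shortest honest interval has half-length $\{\cv_\alpha(\theta)+o(1)\}/\sqrt n$, where $\cv_\alpha(\theta)$ is the $(1-\alpha)$-quantile of $|N(\theta,1)|$. Thus not knowing the relevant regressors is costless exactly when $K\gg s^2\log^2p$.

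The main difficulty is necessity. A first stage with $K<p$ has null vectors, but they may all be dense, so two sparse coefficient vectors cannot differ by one. We show that under Gaussian noise a few random jumps can imitate a dense shift. The imitation works for every first stage, and on average over the coefficients its errors do not accumulate.

Our work belongs to the literature on inference with many endogenous variables. The debiased estimators of \cite{GLT,BMS}, like that of \cite{BHN}, take $K\ge p$. Gautier, Rose and Tsybakov \cite{GRT} allow $K<p$ and give identification-robust sets and bias-corrected bands, and \cite{PP} studies identification with $K<p$. We know of no earlier order condition for root-$n$ inference in this model.

The closest lower bounds concern regression, with the number of observations in the role of $K$. Cai and Guo \cite{CG} obtain a quadratic barrier by choosing an unfavorable design covariance. That barrier disappears for Gaussian designs with known covariance when coverage is averaged over the design \cite{JM18}. A first stage is a feature of the population, so such averaging is not available here. Quadratic barriers for sup-norm recovery are known when the signal has a dense tail \cite{NNW} or the noise is chosen adversarially \cite{CLTZ}. In our bound the signal is exactly sparse, the noise is Gaussian and the matrix is arbitrary. The critical value $\cv_\alpha$ is familiar from convex parameter spaces \cite{Donoho,AKK}. The sparse class is not convex, and recent results on its linear functionals give rates \cite{XH}.

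Several tools are borrowed. That sparse contamination can imitate a location shift is known from estimation of a null distribution \cite{CJ,KG}, and our construction uses moment matching as in \cite{LNS}. The count of null vectors follows the argument for Welch's bound \cite{Welch}. The exact constant uses soft covering \cite{HV}. The estimators build on the Dantzig selector \cite{CT}, debiasing with approximate inverses \cite{ZZ,JM14}, split-sample instruments \cite{AK}, and iterative refinement from numerical linear algebra.

Section 2 gives the model and the procedures. Section 3 states the results and their limits. The proofs are in the appendices.

\section{Model and Method}

We observe $n$ independent copies of $(y,x,z)\in\R\times\R^p\times\R^K$ with
\begin{equation}\label{model}
y=x'\beta_0+\xi,\qquad \E[z\xi]=0,\qquad \|\beta_0\|_0\le s\le p .
\end{equation}
The first stage is $\Psi=\E[zx']$, with columns $\Psi_l$. We write $\ell=\log p$, $e_l$ for the coordinate vectors, $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_{\max}$ for the largest absolute entry. Let $\mathbb S_m$ be the set of $m$-sparse vectors of norm at most one. Then $\|w\|_{(m)}=\max_{a\in\mathbb S_m}a'w$ is the norm of the $m$ largest entries of $w$. Put $\soft(u,\tau)=\mathrm{sign}(u)(|u|-\tau)_+$ and $\|u\|_{\psi_2}=\inf\{t:\E\exp(u^2/t^2)\le2\}$.

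Fix $B\ge3$ and $\alpha\in(0,1/2)$. The constants $c,C>0$ depend only on $B$ and $\alpha$. Limits are taken as $n,p\to\infty$.

\medskip\noindent
{\bf Condition M.} {\it The variables $\xi$, $x_1,\dots,x_p$ and $a'z$, for every unit vector $a$, have $\psi_2$-norm at most $B$.}
\medskip

A \emph{design} is a law $F$ of $(x,z)$ that satisfies these bounds and the normalization $\E[zz']=I$. Let $\mathcal M(F)$ contain the data generating processes with marginal $F$ that satisfy \eqref{model}, Condition M and $\E[\xi^2zz']\preceq I$. The last bound fixes the scale of the error and permits heteroskedasticity. The optimal half-length for the $j$th coefficient, in units of $n^{-1/2}$, is
\[
h_j(F)=\inf\Big\{h:\ \inf_{\mathcal M(F)}\P\big(\sqrt n\,|\tilde\beta_j-\beta_{0j}|\le h\big)\ge1-\alpha\ \text{ for some estimator }\tilde\beta_j\Big\}.
\]
The estimator may be randomized and may depend on $F$ and $s$. Root-$n$ inference means $h_j(F)=O(1)$. Intervals of random length $O_\P(n^{-1/2})$ are covered by taking midpoints and increasing $\alpha$ slightly.

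Our procedures start from instruments $z'\hat\mu^1,\dots,z'\hat\mu^p$ constructed outside a main fold $I_*$ of size $n_*\ge n/4$. Let $\hat M$ have rows $\hat\mu^{j\prime}$, let $\Es$ denote the average over $I_*$, and put $\hat\Gamma=\hat M\Es[zx']$. With $\lambda=C_1\sqrt{\ell/n}$ for a large constant $C_1=C_1(B)$, compute
\begin{align}
\hat\beta&\in\arg\min\big\{\|\beta\|_1:\ \|\hat M\Es[z(y-x'\beta)]\|_\infty\le\lambda\big\},\label{lp}\\
\check\beta&=\hat\beta+\hat M\Es[z(y-x'\hat\beta)].\label{onestep}
\end{align}
If \eqref{lp} is infeasible, set $\hat\beta=0$.

The bias of $\check\beta_j$ is governed by $\|\Psi'\hat\mu^j-e_j\|_\infty$. Minimizing the sample version of this quantity overfits. We therefore measure the overfit on fresh data and instrument it in turn. Given integers $m\le p$ and $k\le K$, let $L=\lceil\log_{16}m\rceil$. Take disjoint folds with $|I_0|=|I_*|=\lfloor n/3\rfloor$ and $|I_t|=\lfloor2^{-t}n/3\rfloor$ for $1\le t\le L$. Let $\hat\Psi_t$ be the average of $zx'$ over $I_t$. For each $j$, start from $r_1=e_j$ and compute for $t=1,\dots,L$
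\begin{equation}\label{refine}
\begin{aligned}
a_t&\in\arg\min\big\{\|\hat\Psi_0'a-r_t\|_\infty:\ a\in2B\,4^{1-t}\,\mathrm{conv}(\mathbb S_k)\big\},\\
r_{t+1}&=\soft\big((\hat\Psi_0-\hat\Psi_t)'a_t,\ 2^{-t}/\sqrt m\big),
\end{aligned}
\end{equation}
where the threshold acts on each entry. Then set $\hat\mu^j=a_1+\dots+a_L$.

\section{Theoretical Results}

We first bound the number of instruments from below, then give a sufficient rank condition, and finally compute the efficiency bound at the transition.

\subsection{The Order Condition}

\begin{theorem}\label{thm:order}
Let $F$ be any design and $S\subseteq\{1,\dots,p\}$ any set with $|S|>K$. Put
\[
\gamma=1-\frac K{|S|},\qquad \rho=s\sqrt{\frac1K-\frac1{|S|}} .
\]
If $\rho\ge1$ and $n\ge Cs^2\log(2s)$, then
\[
\max_{j\in S}h_j(F)\ \ge\ \frac{c\,\rho}{\sqrt{\log(4\rho/\gamma)}} .
\]
\end{theorem}

Apply the theorem to sets of size $2K$. If $s^2\ge2K$, all but at most $2K$ coefficients satisfy
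\[
h_j(F)\ge\frac{c\,s}{\sqrt{K\log(s^2/K)}} .
\]
So when $K=o(s^2)$ and $K=o(p)$, root-$n$ inference fails for almost every coefficient. A larger sample does not help, because the least favorable coefficients shrink with $n$. Nonlinear functions of $z$ do not help either when $\E[x|z]$ is linear, since the processes used in the proof then satisfy $\E[\xi|z]=0$.

The next corollary is the precise form of \eqref{order}.

\begin{corollary}[Order Condition]\label{cor:order}
Suppose that $K<p$ and $s\ell\le\sqrt n$.

(i) If $\max_jh_j(F)=O(1)$ for some sequence of designs, then $1/K\le1/p+O(\log(2s)/s^2)$. If in addition $K\le p/2$, then $s^2=O(K)$.

(ii) Such a sequence exists if $1/K\le1/p+1/(s^2\ell^3)$. It also exists if $K\ge s^2\ell$ and $p\le s^r$ for a fixed integer $r$.
\end{corollary}

When $s^2\gg p\log p$, the assumption $K\ge p$ is therefore almost necessary, as $K/p$ must tend to one. When $s^2$ is well below $p$, almost all of these instruments can be spared. We do not determine the logarithmic factor for the best possible first stage. For $s^{2+\epsilon}\le p\le s^r$, the least sufficient $K$ lies between the orders $s^2$ and $s^2\log p$.

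\subsection{The Rank Condition and Linear Representation}

Corollary \ref{cor:order} says that good designs exist. We now give a general sufficient condition with $\Psi$ unknown. The normalization $\E[zz']=I$ is not used in this subsection.

\medskip\noindent
{\bf Condition R$(m,k)$.} {\it Every $m$-sparse $b\in\R^p$ satisfies $\|b'x\|_{\psi_2}\le B\|b\|$ and $\|\Psi b\|_{(k)}\ge\|b\|/B$.}
\medskip

Each combination of $m$ regressors must be correlated with some combination of $k$ instruments. With $k=m$, the second inequality follows from a lower bound on the sparse singular value $\sigma_{\min}(m)$ of \cite[Theorem 1]{BHN}. With $k=K$, it is the classical rank condition for all submodels of size $m$. The first stage may be dense.

\begin{theorem}[Uniform Linear Representation]\label{thm:rank}
Assume \eqref{model} and Conditions M and R$(m,k)$, with $m\ge Cs^2$ and $k\log(eK/k)+m\ell\le cn$. Construct the instruments by \eqref{refine}. With probability $1-o(1)$, uniformly over these processes, $\|\hat M\Psi-I\|_{\max}\le C/\sqrt m$ and
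\[
\max_{j\le p}\Big|\sqrt{n_*}(\check\beta_j-\beta_{0j})-\frac1{\sqrt{n_*}}\sum_{i\in I_*}\xi_iz_i'\hat\mu^j\Big|\le Cs\sqrt{\frac{\log p}m}.
\]
\end{theorem}

\begin{corollary}[Componentwise Confidence Intervals]\label{cor:ci}
Suppose in addition that $s^2\log p=o(m)$ and $\E[\xi^2zz']\succeq I/B$. Let $\hat\sigma_j^2=\Es[(y-x'\hat\beta)^2(z'\hat\mu^j)^2]$. The coverage of $\check\beta_j\pm\Phi^{-1}(1-\alpha/2)\hat\sigma_j/\sqrt{n_*}$ tends to $1-\alpha$, uniformly in $j$ and in the process.
\end{corollary}

The requirements $s^2\ell\ll m\lesssim n/\ell$ are compatible whenever $s\log p=o(\sqrt n)$, which is implied by the growth condition of \cite{BHN}. The remainder is uniform in $j$, as their multiplier bootstrap requires; we do not repeat that step. Our sampling assumptions are stronger than theirs. They allow non-identically distributed data with polynomial tails and use pivotal tuning, whereas our tuning depends on $B$, $m$ and $k$.

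\subsection{The Efficiency Bound for a Typical First Stage}

Let $F_\Psi$ be the design with $z\sim N(0,I_K)$ and $x=\Psi'z+v$, where $v\sim N(0,I_p)$ is independent of $z$. Draw the columns of $\Psi$ independently and uniformly from the unit sphere. The matrix is then held fixed, and coverage is required for every sparse $\beta_0$.

\begin{theorem}[Efficiency Bound]\label{thm:exact}
Suppose that $s\to\infty$, $s\le p^{1/6}$, $Cs\ell\le K=o(n)$ and $s^2\ell=o(n)$. Put $\theta_n=s\log p/\sqrt K$.

(i) With probability $1-o(1)$ over $\Psi$, we have $c(1+\theta_n)\le h_1(F_\Psi)\le C(1+\theta_n)$.

(ii) If also $\log s=o(\log p)$ and $\theta_n\to\theta\in[0,\infty)$, then $h_1(F_\Psi)\to\cv_\alpha(\theta)$ in probability.

\noindent The upper bounds are achieved by estimators that do not use $\Psi$.
\end{theorem}

A researcher who knows the support of $\beta_0$ attains $\cv_\alpha(0)=\Phi^{-1}(1-\alpha/2)$. Part (ii) thus gives the exact cost of not knowing it. Part (i) shows that Theorem \ref{thm:rank} is sharp. For $K\le p$, a typical $F_\Psi$ satisfies Condition R$(m,K)$ with $m\asymp K/\ell$, and then $\theta_n\asymp s\sqrt{\ell/m}$. No estimator has a remainder of smaller order, and depth $m=o(s^2\log p)$ does not ensure root-$n$ inference.

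For Theorem \ref{thm:exact} we use split-sample fitted values as instruments. Let $|I_0|=\lceil\sqrt{nK}\rceil$, let $I_*$ be the rest of the sample, and put $\hat M=\hat\Psi_0'$. The estimator for (i) is $\check\beta_1$. For (ii), fix a small $\eta>0$, put $\bar\beta_1=\check\beta_1$, and define for $l\ge2$
\begin{equation}\label{thr}
\hat\tau_l=\sqrt{(2\ell-K\hat\Gamma_{1l}^2)_+}+2\eta\sqrt\ell,\qquad
\bar\beta_l=\soft(\check\beta_l,\hat\tau_l/\sqrt n).
\end{equation}
The estimator is $\tilde\beta_1=\bar\beta_1+\hat\mu^{1\prime}\Es[z(y-x'\bar\beta)]$. It lowers the threshold for the regressors whose omission would bias it most, which is affordable because they are few. The worst case comes from the roughly $\sqrt p$ regressors whose first stages have correlation $\sqrt{\ell/K}$ with that of $x_1$. Among them, coefficients up to $\sqrt{\ell/n}$ go undetected.

\appendix
\section{Proofs of Section 3}

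Throughout, $W$ is a standard Gaussian vector and $\phi$ is its density. Both lower bounds are proved in the experiment $V=\Psi\vartheta+W\in\R^K$.

\begin{lemma}\label{lem:red}
For each $\eta\in(0,1)$ there is $c_\eta>0$, depending only on $\eta$ and $B$, with the following property. If $K\le c_\eta n$ and $h>h_j(F)$, there is a randomized estimator $\hat\vartheta_j(V)$ such that
\[
\P\big(|\hat\vartheta_j-\vartheta_j|\le(1+\eta)^2h\big)\ge1-\alpha-\eta
\]
for all $s$-sparse $\vartheta$ with $\|\vartheta\|_1\le c_\eta\sqrt n$.
\end{lemma}

\begin{proof}
Put $\beta=\vartheta/\{(1+\eta)^2\sqrt n\}$. Let $y=z'\Psi\beta+\varepsilon/(1+\eta)$, with $\varepsilon\sim N(0,1)$ independent of $(x,z)\sim F$. The structural error is $\xi=\varepsilon/(1+\eta)-(x-\Psi'z)'\beta$, so $\E[z\xi]=0$. Since $\|\Psi_l\|^2\le\E x_l^2\le B^2$, the second term of $\xi$ has $\psi_2$-norm at most $C\|\beta\|_1$. Hence $\|\xi\|_{\psi_2}\le2+C\|\beta\|_1$ and $\E[\xi^2zz']\preceq\{(1+\eta)^{-2}+C\|\beta\|_1^2\}I$. For small $c_\eta$ this process belongs to $\mathcal M(F)$.

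Draw data matrices $(X,Z)$ from $F$ and put $\bar Z=Z/\{(1+\eta)\sqrt n\}$. By \cite[Theorem 5.39]{V}, $\|Z\|\le\sqrt n+C\sqrt K+t$ with probability at least $1-2e^{-ct^2}$. So $\P(\|\bar Z\|>1)\le\eta$ for small $c_\eta$. When $\|\bar Z\|\le1$, take an independent $\tilde W\sim N(0,I_n)$ and set
\[
Y=\{\bar ZV+(I-\bar Z\bar Z')^{1/2}\tilde W\}/(1+\eta).
\]
Given $(X,Z)$, this has exactly the law of the outcomes of the process above. Apply an estimator with half-length $h$ to $(Y,X,Z)$ and rescale.
\end{proof}

The next lemma is the main step. It imitates a dense shift $b$ by a number of jumps proportional to $\|b\|_1$.

\begin{lemma}\label{lem:jump}
For each integer $D\ge1$ there is a function $\psi$, with $\E\psi(a,W)^2\le4\cdot2^{-D}$ whenever $\|a\|\le1$, for which the following holds. For every $b\in\R^p$ there are random vectors $J_+$ and $J_-$, independent of $W$, such that every matrix $A$ with $p$ columns satisfies
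\[
\TV\big(AJ_++W,\ A(J_-+b)+W\big)\le\tfrac12\,\E\Big|\sum_lb_l\,\psi(A_l,W)\Big| .
\]
Each of $J_\pm$ is a sum of jumps $te_l$ with $|t|\le\sqrt D$ and $b_l\ne0$. The number of jumps is Poisson with mean at most $\frac32\sqrt D\|b\|_1$.
\end{lemma}

\begin{proof}
Let $t_0=\sqrt D/3$. Bernstein's inequality for polynomials gives $|P'(0)|\le(D/t_0)\max_{|t|\le t_0}|P(t)|$ when $\deg P\le D$. By the Hahn--Banach and Riesz theorems there is a signed measure $\sigma$ on $[-t_0,t_0]$, of total variation at most $3\sqrt D$, whose moments satisfy $m_d=1\{d=1\}$ for $0\le d\le D$. Define
\[
\psi(a,w)=\int\exp(ta'w-t^2\|a\|^2/2)\,\sigma(dt)-a'w .
\]
For $d>D$ we have $t_0^{2d}/d!\le(eD/9d)^d\le3^{-d}$. Expanding the square, for $\|a\|\le1$,
\[
\E\psi(a,W)^2=\iint e^{tu\|a\|^2}\sigma(dt)\sigma(du)-\|a\|^2=\sum_{d>D}\frac{m_d^2\|a\|^{2d}}{d!}\le\frac{9D}2\,3^{-D}\le4\cdot2^{-D}.
\]

Let $\sigma_l$ be the image of $\sigma$ under $t\mapsto te_l$, and let $\Lambda_+-\Lambda_-$ be the Jordan decomposition of $\sum_lb_l\sigma_l$. Since $m_0=0$, the two parts have the same mass $\bar\Lambda\le\frac32\sqrt D\|b\|_1$. Let $J_\pm$ be compound Poisson with jump measure $\Lambda_\pm$.

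For each $N$, the laws of $AJ_+$ and $A(J_-+b)$ are $N$-fold convolutions $\pi_N^{*N}$ and $\nu_N^{*N}$, where $\pi_N$ and $\nu_N$ are obtained by dividing $\Lambda_\pm$ and $b$ by $N$. Convolution is commutative, and convolution with a probability measure is a contraction in $L_1$. Exchanging one factor at a time therefore gives
\begin{equation}\label{hybrid}
\|(\pi_N^{*N}-\nu_N^{*N})*\phi\|_{L_1}\le N\|(\pi_N-\nu_N)*\phi\|_{L_1}.
\end{equation}
As $N\to\infty$, two or more jumps have probability $O(N^{-2})$. Hence, in $L_1(dw)$,
\begin{align*}
N(\pi_N*\phi-\phi)(w)&\to\int\phi(w-Au)\Lambda_+(du)-\bar\Lambda\phi(w),\\
N(\nu_N*\phi-\phi)(w)&\to\int\phi(w-Au)\Lambda_-(du)-\bar\Lambda\phi(w)+(Ab)'w\,\phi(w).
\end{align*}
The difference of the limits is $\phi(w)\sum_lb_l\psi(A_l,w)$, which proves the bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:order}]
Put $\eta=(1-2\alpha)/6$, $D=\lceil2\log_2(4\rho/\gamma)\rceil$ and $R=\eta\rho/(3\sqrt D)$. Since $1\le\rho^2=s^2\gamma/K$, we have $K\le s^2$, $1/\gamma\le s^2$ and $\rho\le s$. In particular $D\le C\log(2s)$. The columns of $A=\Psi/B$ have norm at most one. So the variables $\psi_l=\psi(A_l,W)$ have $L_2$-norm at most $\kappa=2^{1-D/2}\le\gamma/(2\rho)$.

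Step 1. (Choice of the coefficient.) Let $q=|S|$ and $d=q-K$. Let $Q$ be the orthogonal projection of $\R^S$ onto a $d$-dimensional subspace of the kernel of $(A_l)_{l\in S}$. Put $f_j=\|\sum_{l\in S}Q_{lj}\psi_l\|_{L_2}$. Since $Q$ is a contraction,
\[
\sum_{j\in S}f_j^2=\E\|Q(\psi_l)_{l\in S}\|^2\le q\kappa^2,\qquad\text{so that}\qquad\sum_{j\in S}f_j\le q\kappa .
\]
Draw $j$ with probability $Q_{jj}/d$. The mean of $f_j/Q_{jj}$ is at most $q\kappa/d=\kappa/\gamma$. The mean of $(1-Q_{jj})/Q_{jj}$ is at most $K/d$. By Markov's inequality, for some $j$ with $Q_{jj}>0$ both ratios are at most three times these bounds. Fix this $j$.

Let $u=Qe_j/Q_{jj}-e_j$, extended by zero outside $S$. Then $u_j=0$, $Au=-A_j$ and $\|u\|^2=(1-Q_{jj})/Q_{jj}$. Consequently
\[
\|u\|_1\le\sqrt{3qK/d}=\sqrt3\,s/\rho,\qquad
\Big\|\sum_lu_l\psi_l\Big\|_{L_2}\le\frac{3\kappa}\gamma+\kappa\le\frac2\rho .
\]

Step 2. (Two priors.) Apply Lemma \ref{lem:jump} with $b=-Ru$, so that $Ab=RA_j$. Consider the priors
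\[
\vartheta=J_+/B\qquad\text{and}\qquad\vartheta=(J_-+Re_j)/B .
\]
Under the first $\vartheta_j=0$, and under the second $\vartheta_j=R/B$. The two laws of $V$ are within $R/\rho\le\eta$ in total variation.

The mean number of jumps is at most $\frac32\sqrt{3D}\,Rs/\rho\le\eta s$. Under either prior there are thus at most $s-1$ jumps with probability at least $1-\eta$. On that event $\vartheta$ is $s$-sparse and $\|\vartheta\|_1\le s\sqrt D+R$. The assumption on $n$ ensures that this is at most $c_\eta\sqrt n$ and that $K\le c_\eta n$.

Step 3. Suppose that $(1+\eta)^2h_j(F)<R/(2B)$. Comparing the estimator of Lemma \ref{lem:red} with $R/(2B)$ gives a test between the priors whose error probabilities sum to at most $2\alpha+4\eta$. By Step 2 the sum is at least $1-\eta$, which contradicts the choice of $\eta$. Hence $h_j(F)\ge cR$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:order}]
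For (i), apply Theorem \ref{thm:order} with $S=\{1,\dots,p\}$. Either $\rho<1$ or $\rho^2=O(\log(4\rho/\gamma))=O(\log(2s))$. If $\gamma\ge1/2$, the same relation forces $\rho=O(1)$.

For (ii), it suffices to find $\Psi$ with
\begin{equation}\label{coh}
\|\Psi'\Psi-I\|_{\max}=O\big(1/(s\sqrt\ell)\big).
\end{equation}
Indeed, take $F=F_\Psi$, $\hat M=\Psi'$ and $n_*=n$. By Lemma \ref{lem:lp} and $s\ell\le\sqrt n$, the bound \eqref{coh} also holds for $\hat\Gamma-I$. The same lemma gives $\sqrt n(\check\beta_j-\beta_{0j})=\sqrt n\Psi_j'\Es[z\xi]+O(1)$ with probability $1-o(1)$. Chebyshev's inequality then bounds $h_j(F)$.

Let $\Pi$ be a uniformly random orthogonal projection of rank $K$ in $\R^p$, and put $d=\min(K,p-K)$. For a unit vector $u$, the variable $u'\Pi u$ has the law of $\chi^2_K/(\chi^2_K+\chi^2_{p-K})$. Chi-square tail bounds, applied to $\Pi$ or to $I-\Pi$, give $|u'\Pi u-K/p|\le C\ell\sqrt d/p$ with probability at least $1-p^{-3}$. Use this for all $u=e_j$ and $u=(e_j\pm e_l)/\sqrt2$. Some $\Psi$ with $\Psi'\Psi=(p/K)\Pi$ then satisfies
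\[
\|\Psi'\Psi-I\|_{\max}\le C\ell\sqrt d/K\le C\ell\sqrt{2(1/K-1/p)} .
\]
This gives \eqref{coh} in the first case.

In the second case use the matrices of \cite{DeVore}. Choose a prime $q\in[\sqrt K/2,\sqrt K]$, so that eventually $q\ge s$ and $q^{r+1}\ge p$. As columns take the indicators of the graphs of $p$ distinct polynomials of degree at most $r$ over $\mathbb F_q$, divided by $\sqrt q$ and padded with zeros. Two graphs share at most $r$ points, so $\|\Psi'\Psi-I\|_{\max}\le r/q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rank}]
By Lemma \ref{lem:conc}(ii), with probability $1-o(1)$,
\begin{equation}\label{E0}
|a'(\hat\Psi_0-\Psi)b|\le1/(8B)\qquad\text{for all }a\in\mathrm{conv}(\mathbb S_k),\ b\in\mathbb S_m .
\end{equation}
The vector $a_t$ depends only on $I_0,\dots,I_{t-1}$, and $\|a_t\|\le2B4^{1-t}$. Also $|I_t|\ge c2^{-t}n$, because $2^L\le2m^{1/4}$. Apply Lemma \ref{lem:conc}(i) conditionally, with a union bound over $j$, $t$ and the $p$ entries. With probability $1-o(1)$, for all $j$ and $t$,
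\begin{equation}\label{Et}
\|(\hat\Psi_t-\Psi)'a_t\|_\infty\le C4^{-t}\big(\sqrt{2^t\ell/n}+2^t\ell/n\big)\le2^{-t}/\sqrt m .
\end{equation}
The last step uses $m\ell\le cn$. We work on these two events.

Step 1. (Each residual can be instrumented.) Cauchy--Schwarz gives $\|\Psi b\|\le B^2\|b\|$ for $m$-sparse $b$. With Condition R and \eqref{E0}, such $b$ satisfy $\|b\|/(2B)\le\|\hat\Psi_0b\|_{(k)}\le2B^2\|b\|$.

Split an arbitrary $b\in\R^p$ into blocks $b^1,b^2,\dots$ of $m$ entries in decreasing order of magnitude. Since $\|b^{i+1}\|\le\|b^i\|_1/\sqrt m$,
\begin{equation}\label{shell}
\sum_{i\ge2}\|b^i\|\le\|b\|_1/\sqrt m .
\end{equation}
Hence $\|b^1\|\le2B\|\hat\Psi_0b\|_{(k)}+4B^3\|b\|_1/\sqrt m$, as in the proof of \cite[Theorem 1]{BHN}. If $\|r\|_{(m)}\le1$, it follows that for all $b$
\[
r'b\le\sum_i\|b^i\|\le2B\|\hat\Psi_0b\|_{(k)}+5B^3\|b\|_1/\sqrt m .
\]
The right side is the support function of the compact convex set
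\[
2B\,\hat\Psi_0'\,\mathrm{conv}(\mathbb S_k)+(5B^3/\sqrt m)[-1,1]^p .
\]
By separation, $r$ belongs to this set.

Step 2. (Contraction.) We show by induction that $\|r_t\|_{(m)}\le4^{1-t}$. This holds for $t=1$. Let $w_t=(\hat\Psi_0-\Psi)'a_t$. By \eqref{E0}, $\|w_t\|_{(m)}\le4^{-t}$. By \eqref{Et}, the vector thresholded in \eqref{refine} differs from $w_t$ by at most the threshold in each entry. So $|r_{t+1}|\le|w_t|$ entrywise, which gives the claim. It also follows that $\|r_{t+1}-w_t\|_\infty\le2^{1-t}/\sqrt m$.

Step 1 now gives $\|\hat\Psi_0'a_t-r_t\|_\infty\le5B^34^{1-t}/\sqrt m$. Since $\Psi'a_t=\hat\Psi_0'a_t-w_t$,
\[
\|\Psi'a_t-r_t+r_{t+1}\|_\infty\le(5B^34^{1-t}+2^{1-t})/\sqrt m .
\]
Sum over $t$ and use $\|r_{L+1}\|_\infty\le4^{-L}\le m^{-1/2}$. This yields $\|\Psi'\hat\mu^j-e_j\|_\infty\le C/\sqrt m$. Moreover $\|\hat\mu^j\|\le8B/3$.

Step 3. Lemma \ref{lem:lp} gives $\|\hat\Gamma-I\|_{\max}\le C/\sqrt m\le1/(6s)$ with probability $1-o(1)$. The representation follows from \eqref{rep}.
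\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ci}]
Condition on the folds other than $I_*$, on the event $\|\hat M\Psi-I\|_{\max}\le C/\sqrt m$. Since $\Psi_j'\hat\mu^j\ge1/2$, we have $c\le\|\hat\mu^j\|\le C$. The variables $\xi_iz_i'\hat\mu^j$ are independent and centered, with variance $\sigma_j^2\ge c$ and bounded fourth moments. The Berry--Esseen theorem applies to their sum, and $\tilde\sigma_j^2=\Es[\xi^2(z'\hat\mu^j)^2]=\sigma_j^2+o_\P(1)$. Finally
\[
|\hat\sigma_j-\tilde\sigma_j|\le\|\hat\beta-\beta_0\|_1\,\Es[\|x\|_\infty^2(z'\hat\mu^j)^2]^{1/2}=O_\P(s\ell/\sqrt n)=o_\P(1),
\]
because $\E\|x\|_\infty^4\le C\ell^2$. All these bounds are uniform.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Write $g_l=\Psi_1'\Psi_l$ for $l\ge2$. Fix $\eta>0$ with $\alpha+4\eta<1/2$.

Step 1. (Hiding a bias.) Let $g=\sqrt{\ell/K}$ and $\mathcal J=\{l\ge2:g_l\ge g\}$. Representing $\Psi_l$ as a normalized Gaussian vector gives
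\[
\P(g_l\ge g)\ge\P(\chi^2_{K-1}\le K)\,\P\big(N(0,1)\ge\sqrt{\ell/(1-\ell/K)}\big)=p^{-1/2-o(1)},
\]
since $\ell/K\to0$. So $|\mathcal J|\ge p^{1/2-o(1)}$ with probability $1-o(1)$.

For an amplitude $\omega\le\sqrt\ell$ and $l\in\mathcal J$, put $t_l=\omega g/g_l\le\omega$ and $U_l=t_l\Psi_l-\omega g\Psi_1$. Given $\Psi_1$ and $\mathcal J$, the $U_l$ are independent with a common symmetric law $\pi$ on $\Psi_1^\perp$, and $\|U_l\|\le\omega$. Let $\hat\pi$ be their empirical law. We apply Lemma \ref{lem:cover} in $\Psi_1^\perp$.

For (i), take $\omega^2=0.01\ell$ and $H=0.09\ell$. The bound of the lemma is at most $p^{-1/5}$ for large $p$. For (ii), take $\omega^2=(1-4\eta)\ell$ and $H=(1/2-\eta)\ell$. The bound is then at most $p^{-\eta/4}+p^{-\eta^2/2}$. In both cases Markov's inequality gives, with probability $1-o(1)$ over $\Psi$,
\begin{equation}\label{cover}
s\,\TV(\hat\pi*\phi,\pi*\phi)\le\eta .
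\end{equation}

Fix such a $\Psi$. For $\vartheta_1\in\R$ and $\varsigma=\pm1$, draw $l_1,\dots,l_{s-1}$ independently and uniformly from $\mathcal J$. Set $\vartheta=\vartheta_1e_1+\varsigma\sum_it_{l_i}e_{l_i}$, which is $s$-sparse. With $\bar\theta=(s-1)\omega g$,
\[
V_1:=\Psi_1'V\sim N(\vartheta_1+\varsigma\bar\theta,1).
\]
The component of $V$ in $\Psi_1^\perp$ is independent of $V_1$. By \eqref{cover}, the symmetry of $\pi$ and the exchange argument in \eqref{hybrid}, its law is within $\eta$ of $\pi^{*(s-1)}*\phi$. This last law depends on neither $\vartheta_1$ nor $\varsigma$.

Let $T=(1+\bar\theta)/\eta$. For $|\vartheta_1|\le T$ we have $\|\vartheta\|_1=O(s\sqrt\ell)=o(\sqrt n)$. Take any $h>(1+\eta)^2h_1(F_\Psi)$. Lemma \ref{lem:red} now yields a randomized function of $V_1$ alone that is within $h$ of $\vartheta_1$ with probability at least $1-\alpha-2\eta$, for all $|\vartheta_1|\le T$ and both signs.

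Step 2. (The location problem.) Give $\vartheta_1$ the uniform prior on $[-T,T]$ and make $\varsigma$ a fair sign. Then $\P(|V_1|>T)\le(1+\bar\theta)/(2T)\le\eta$. On $\{|V_1|\le T\}$, integrate first over $\vartheta_1$ for each value of $V_1$. This bounds the coverage by $\eta$ plus the largest mass that $\frac12N(\bar\theta,1)+\frac12N(-\bar\theta,1)$ gives to an interval $[u-h,u+h]$. That mass is
\[
\tfr12\{G(h-\bar\theta,u)+G(h+\bar\theta,u)\},\qquad G(t,u)=\Phi(u+t)-\Phi(u-t).
\]
If $h<\bar\theta$ it is below $1/2$, which is impossible. Otherwise both terms are largest at $u=0$, where the mass equals $\P(|N(\bar\theta,1)|\le h)$. Therefore
\[
(1+\eta)^2h_1(F_\Psi)\ge\cv_{\alpha+3\eta}(\bar\theta)\ge\bar\theta+\Phi^{-1}(1-\alpha-3\eta).
\]
In case (i), $\bar\theta\sim\theta_n/10$. In case (ii), $\bar\theta\to\sqrt{1-4\eta}\,\theta$, and we let $\eta\downarrow0$. This proves both lower bounds.

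Step 3. (Upper bound in (i).) With probability $1-o(1)$, the matrix $\Psi$ has the following three properties:
\begin{itemize}
\item[(a)] $|\,\|\Psi b\|^2-\|b\|^2|\le\|b\|^2/12$ for all $2s$-sparse $b$;
\item[(b)] $\|\Psi'\Psi-I\|_{\max}\le3\sqrt{\ell/K}$;
\item[(c)] $\sum_{l\ge2}\min(1,e^{Kg_l^2/2}/p)\le\ell^2$.
\end{itemize}
Property (a) is the restricted isometry bound for independent uniform columns, valid for $K\ge Cs\ell$ \cite[Theorem 5.65]{V}. Property (b) follows from the cap bound $\P(|g_l|>u)\le2e^{-Ku^2/2}$. The cap bound also shows that the sum in (c) has mean at most $1+2\ell$. Fix such a $\Psi$. All statements below are uniform over $\mathcal M(F_\Psi)$.

Since $K=o(|I_0|)$, Lemma \ref{lem:conc}(ii) with $(m,k)=(s,K)$ shows that $\hat\Psi_0$ and $\Es[zx']$ are within $o_\P(1)$ of $\Psi$ on $\mathbb S_s$. So $\max_l\|\hat\mu^l\|\le1+o_\P(1)$. By (a), the $s\times s$ submatrices of $\hat\Gamma-I$ have norm at most $1/12+o_\P(1)$. Lemma \ref{lem:conc}(i), applied to each fold, gives
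\begin{equation}\label{gam}
\|\hat\Gamma-\Psi'\Psi\|_{\max}=O_\P\big(\sqrt{\ell/|I_0|}\big)=o_\P\big(\sqrt{\ell/K}\big).
\end{equation}
Put $\zeta=\sqrt n\hat M\Es[z\xi]$. By (b) and Lemma \ref{lem:lp}, with probability $1-o(1)$,
\begin{equation}\label{pre}
\|\sqrt n(\check\beta-\beta_0)-\zeta\|_\infty\le C\theta_n .
\end{equation}
Given $I_0$, each $\zeta_l$ is centered with variance at most $1+o(1)$, outside an event of probability $o(1)$. Chebyshev's inequality completes (i).

Step 4. (Upper bound in (ii).) Define $\tau_l$ as in \eqref{thr} with $g_l$ in place of $\hat\Gamma_{1l}$. By (b) and \eqref{gam}, $\max_l|\hat\tau_l-\tau_l|=o_\P(\sqrt\ell)$.

A centered variable $X$ with bounded subexponential norm satisfies $\log\E e^{uX}\le u^2\E X^2/2+C|u|^3$ for small $u$. Since $\ell=o(n)$, Chernoff's bound gives $\P(|\zeta_l|>t\mid I_0)\le\exp\{-t^2/2+o(\ell)\}$ uniformly for $0\le t\le C\sqrt\ell$. By (c),
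\[
\sum_{l\ge2}\P\big(|\zeta_l|>\tau_l-\eta\sqrt\ell\mid I_0\big)\le p^{-\eta^2/2+o(1)}\ell^2\to0 .
\]
Together with \eqref{pre}, this shows that with probability $1-o(1)$ we have $\bar\beta_l=0$ for every $l\ge2$ with $\beta_{0l}=0$.

Write $\vartheta=\sqrt n\beta_0$. Soft thresholding is 1-Lipschitz in each argument. So, uniformly over the remaining $l\ge2$,
\[
|\sqrt n\bar\beta_l-\soft(\vartheta_l,\tau_l)|\le|\zeta_l|+o_\P(\sqrt\ell).
\]
The sum of $|\zeta_l|$ over these indices is $O_\P(s)$. Substitute these facts, (b) and \eqref{gam} in the identity
\[
\sqrt n(\tilde\beta_1-\beta_{01})=\zeta_1+\sum_l(I-\hat\Gamma)_{1l}(\sqrt n\bar\beta_l-\vartheta_l).
\]
The term $l=1$ is $o_\P(1)$, and the approximation errors in the other terms sum to $o_\P(\theta_n)$. Hence
\[
\sqrt n(\tilde\beta_1-\beta_{01})=\zeta_1+b_n+o_\P(1),\qquad b_n=\sum_{l\ge2}g_l\{\vartheta_l-\soft(\vartheta_l,\tau_l)\}.
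\]
The number $b_n$ is not random. Since $u\sqrt{(2\ell-u^2)_+}\le\ell$ for all $u\ge0$,
\[
|b_n|\le s\max_l|g_l|\tau_l\le(1+6\eta)\theta_n .
\]
By Lindeberg's replacement argument, the conditional law of $\zeta_1$ given $I_0$ is within $o(1)$, in bounded Lipschitz distance, of a centered normal law with variance at most one. For $|b|\le h$, the probability $\P(|N(b,\sigma^2)|\le h)$ decreases in both $|b|$ and $\sigma$. Every $h>\cv_\alpha((1+6\eta)\theta)$ therefore eventually gives coverage at least $1-\alpha$. Let $\eta\downarrow0$.
\end{proof}

\section{Auxiliary Lemmas}

\begin{lemma}\label{lem:conc}
Assume Condition M, and let $\mathbb E_I$ be the average over a fold of size $n'$.

(i) For fixed $a\in\R^K$, $u\in\{\xi,x_1,\dots,x_p\}$ and $t>0$, with probability at least $1-2e^{-t}$,
\[
|(\mathbb E_I-\E)[a'zu]|\le C\|a\|(\sqrt{t/n'}+t/n').
\]

(ii) Suppose that $\|b'x\|_{\psi_2}\le B$ on $\mathbb S_m$ and that $\Delta=k\log(eK/k)+m\ell\le n'$. With probability at least $1-2e^{-\Delta}$,
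\[
\sup_{a\in\mathbb S_k,\,b\in\mathbb S_m}|a'(\mathbb E_I[zx']-\Psi)b|\le C\sqrt{\Delta/n'}.
\]
\end{lemma}

\begin{proof}
A product of two sub-Gaussian variables is subexponential, so (i) is Bernstein's inequality. For (ii), take $1/4$-nets of the unit spheres on each pair of supports. The supremum is at most twice the maximum over at most $\binom Kk\binom pm9^{k+m}\le e^{C\Delta}$ pairs. Apply Bernstein's inequality to each pair.
\end{proof}

\begin{lemma}\label{lem:lp}
Assume \eqref{model}, Condition M and $\ell\le n$. Let $\hat M$ be independent of $I_*$, with rows of norm at most $3B$. The following hold with probability $1-o(1)$. First, $\|\hat\Gamma-\hat M\Psi\|_{\max}\le C\sqrt{\ell/n}$. Second, if every $s\times s$ submatrix of $\hat\Gamma-I$ has norm at most $1/6$, then $\|\hat\beta-\beta_0\|_1\le8s\lambda$ and
\begin{equation}\label{rep}
\|\check\beta-\beta_0-\hat M\Es[z\xi]\|_\infty\le8s\lambda\|\hat\Gamma-I\|_{\max}.
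\end{equation}
The condition on submatrices holds in particular when $\|\hat\Gamma-I\|_{\max}\le1/(6s)$.
\end{lemma}

\begin{proof}
Lemma \ref{lem:conc}(i) with $t=3\ell$ gives the first claim and shows that $\beta_0$ is feasible in \eqref{lp}. Let $\delta=\hat\beta-\beta_0$, and let $T$ index its $s$ largest entries. Then $\|\hat\Gamma\delta\|_\infty\le2\lambda$. Also $\|\hat\beta\|_1\le\|\beta_0\|_1$ implies $\|\delta\|_1\le2\|\delta_T\|_1\le2\sqrt s\|\delta_T\|$. By \eqref{shell} with blocks of size $s$,
\[
\|\delta_T\|\le2\lambda\sqrt s+\tfrac16(\|\delta_T\|+\|\delta\|_1/\sqrt s)\le2\lambda\sqrt s+\tfrac12\|\delta_T\|.
\]
So $\|\delta\|_1\le8s\lambda$. Finally $\check\beta-\beta_0-\hat M\Es[z\xi]=(I-\hat\Gamma)\delta$.
\end{proof}

The last lemma is a form of the soft covering lemma \cite{HV}.

\begin{lemma}\label{lem:cover}
Let $\hat\pi$ be the empirical law of $N$ independent draws from a law $\pi$ on a Euclidean ball of radius $\omega$ centered at zero. For $H>\omega^2/2$,
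\[
\E\,\TV(\hat\pi*\phi,\pi*\phi)\le\tfrac12\sqrt{e^H/N}+\exp\{-(H-\omega^2/2)^2/(2\omega^2)\}.
\]
\end{lemma}

\begin{proof}
Let $\mathcal L_i=\exp(U_i'W-\|U_i\|^2/2)$, where the $U_i$ are the draws. The left side equals $\frac12\E|N^{-1}\sum_i\mathcal L_i-\E[\mathcal L_1|W]|$. Split each $\mathcal L_i$ according to whether it exceeds $e^H$. Given $W$, the truncated terms are independent, and their second moments average to at most $e^H\E\mathcal L_1=e^H$. This gives the first term. By a change of measure, the remaining terms contribute at most
\[
\E[\mathcal L_11\{\mathcal L_1>e^H\}]=\P(U_1'W+\|U_1\|^2/2>H).
\]
The Gaussian tail bound gives the second term.
\end{proof}

\end{document}
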